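\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{The completable patterns of Hankel matrices and Hamburger moment sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all sets $P\subseteq\N_0$ such that every partial positive definite sequence specified on $P$ can be completed to a Hamburger moment sequence. Apart from odd positions outside the range of its even elements, such a set is an arithmetic progression, a progression without its second or its next to last term, or an affine copy of $\{0,2,3,4,6\}$, with explicit conditions on the offset and the step. We also determine all positive semidefinite completable patterns, and we solve both problems for Hankel matrices of every size and for matrix-valued sequences. These results replace the sufficient conditions of Choi and Jafari by necessary and sufficient ones, and they correct their theorem on shifted progressions.
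\end{abstract}

\end{frontmatter}

\section{Introduction}

A real sequence $s=\{s_k\}_{k\in\N_0}$ is a \emph{Hamburger moment sequence} if some positive Borel measure $\mu$ on $\R$ \emph{represents} it, that is,
\begin{equation*}
s_k=\int_{\R}x^k\dd\mu(x)\quad\text{for all }k\in\N_0 .
\end{equation*}

\begin{defn}
The sequence $s$ is \emph{positive} if all the Hankel matrices $H_n=[s_{i+j}]_{i,j=0}^n$ are positive semidefinite. It is \emph{positive definite} if all of them are positive definite.
\end{defn}

\begin{thm}[Hamburger; see {\cite[Chapter 2]{Akh}}]\label{thm:hamburger}
A real sequence has a representing measure if and only if it is positive. It is positive definite exactly when the measure has infinite support.
\end{thm}

Suppose now that $s_k$ is known only for $k$ in a set $P\subseteq\N_0$. We call $s$ a \emph{partial sequence} with \emph{pattern} $P$. It is \emph{partial positive (semi)definite} if every fully specified principal submatrix of every $H_n$ is positive (semi)definite. Here semidefinite includes definite. A \emph{completion} of $s$ is a full sequence that agrees with $s$ on $P$. Following Choi and Jafari \cite{CJ}, we call $P$ \emph{positive (semi)definite completable} if all partial positive (semi)definite sequences on $P$ have positive completions. These are the patterns for which Hamburger's criterion survives the loss of the other moments.

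\begin{ex}\label{ex:first}
Consider the partial sequence
\begin{equation}\label{eq:data}
5,~4,~4,~?,~8,~?,~17,~?,~?,~\ldots
\end{equation}
Its maximal fully specified principal submatrices are
\begin{equation*}
\begin{bmatrix}5&4\\4&4\end{bmatrix},\quad
\begin{bmatrix}5&4\\4&8\end{bmatrix},\quad
\begin{bmatrix}4&8\\8&17\end{bmatrix},
\end{equation*}
and they are positive definite. A representing measure would give the nonnegative polynomial
\begin{equation}\label{eq:sextic}
(x-1)^4(x^2+4x+5)=x^6-5x^4+15x^2-16x+5
\end{equation}
the integral $17-40+60-64+25=-2$. So $\{0,1,2,4,6\}$ is not positive definite completable. We shall see that $\{0,2,3,4,6\}$ is.
\end{ex}

Choi and Jafari showed that $d\N_0$, its initial segments, and all sets of odd numbers are positive definite completable, along with some related patterns. Their main theorem \cite[Theorem 4.1]{CJ} states that $d\N_0+l_0$ is positive semidefinite completable for every $d\in\N$ and every even $l_0$. That statement needs the restriction $l_0=0$.

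\begin{ex}\label{ex:shift}
Let $l_0>0$ be even. Put $s_{l_0}=1$ and $s_{l_0+dk}=0$ for $k\ge1$. All fully specified principal submatrices are diagonal with nonnegative entries. A measure with $s_{l_0+2d}=0$ is concentrated at the origin, which forces $s_{l_0}=0$. Hence there is no positive completion. (The proof in \cite{CJ} discards an atom at the origin, and this changes $s_{l_0}$.)
\end{ex}

In this paper we find all completable patterns, finite or infinite. Section 2 fixes notation and reviews earlier work. In Section 3 we complete five kinds of finite patterns and show that three kinds of local configurations prevent completion. Section 4 contains the main result, Theorem \ref{thm:main}, which lists the positive definite completable patterns. In particular, the only ones with infinitely many even elements are $d\N_0$ and, for odd $d$, the set $d\N_0\setminus\{d\}$.

In Section 5 we prove that these two families, the singletons, and the sets of odd numbers are the only positive semidefinite completable patterns. If only singular data are admitted, as in the proof of \cite[Theorem 4.1]{CJ}, many more patterns qualify. For such data we give an exact criterion for all subsets of relative density one in $d\N_0+l_0$. Section 6 settles both classification problems for Hankel matrices of each size and for sequences of matrices. In the matrix-valued case the exceptional patterns disappear.

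\section{Preliminaries}

Throughout, $[a,b]$ denotes the set of integers $k$ with $a\le k\le b$. A finite set $A\subseteq\N_0$ is a \emph{clique} of $P$ if $A+A\subseteq P$. The fully specified principal submatrices of a partial sequence $s$ with pattern $P$ are the matrices $H_s[A]=[s_{i+j}]_{i,j\in A}$, where $A$ is a clique.

\begin{defn}
Let $P\subseteq\N_0$.
\begin{enumerate}
\item[i)] The \emph{core} $P^\circ$ is the set of $k\in P$ such that $a\le k\le b$ for some even $a,b\in P$.
\item[ii)] A \emph{window} of $P$ is a set of the form $P\cap[a,b]$.
\item[iii)] An element of $P$ is \emph{mediated} if it is the average of two distinct even elements of $P$.
\end{enumerate}
\end{defn}

The last term is adapted from Reznick \cite{Rez}. The entry $s_k$ occurs off the diagonal of some $H_s[A]$ if and only if $k$ is mediated. All elements of $P\setminus P^\circ$ are odd and not mediated.

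A real polynomial $f=\sum f_kx^k$ is \emph{supported in} $P$ if $f_k=0$ for $k\notin P$. In that case we put $L_s(f)=\sum f_ks_k$. For $u,v$ supported in a clique $A$, the number $L_s(uv)$ is the value of the bilinear form of $H_s[A]$. Hence, if $s$ is partial positive semidefinite and $u,v$ are supported in a common clique, then
\begin{equation}\label{eq:kernel}
L_s(u^2)=0\quad\Longrightarrow\quad L_s(uv)=0 .
\end{equation}

In 1984, Grone, Johnson, S\'a and Wolkowicz \cite{GJSW} proved that, for Hermitian matrices with specified diagonal, the completable patterns are the chordal graphs. This does not decide the Hankel problem, because both the data and the completion are constant along skew-diagonals. In 1991, Curto and Fialkow \cite{CF} treated the truncated Hamburger problem, including singular data. Besides the results quoted above, Choi and Jafari \cite{CJ} listed the positive definite completable patterns of $3\times3$ Hankel matrices and left the $4\times4$ case open. Moment subsequences were studied further in \cite{ACJ}.

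Zalar \cite{Z1} solved the truncated problem of degree $2n$ when the set of missing positions is $\{1\}$, $\{1,2\}$, $\{2n-1\}$ or $\{2n-2,2n-1\}$. In \cite{Z2} he treated the strong problem with one gap. For sparse moment problems and sparse nonnegative polynomials on the half-line, see di Dio \cite{dD} and Averkov and Scheiderer \cite{AS}. We know of no earlier classification of the completable patterns.

We use the following standard facts. The sequence $\{1/(k+1)\}$ is positive definite. Reversing the order of the rows and columns of a partial Hankel matrix $H_n$ changes its pattern $P$ to $2n-P$ and preserves all positivity properties; we call this \emph{reversal}.

\begin{prop}\label{prop:schur}
If $A>0$, a Hermitian matrix $\left[\begin{smallmatrix}A&B\\B^*&C\end{smallmatrix}\right]$ is positive (semi)definite if and only if the Schur complement $C-B^*A^{-1}B$ is.
\end{prop}

\begin{prop}\label{prop:sos}
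Let $a\le b$ be even and let $[s_{i+j}]_{i,j=a/2}^{b/2}\ge0$. Then $L_s(f)\ge0$ for every polynomial $f$ that is supported in $[a,b]$ and nonnegative on $\R$.
\end{prop}
\begin{proof}
Write $f=x^a(u^2+v^2)$ with $u,v$ of degree at most $(b-a)/2$.
\end{proof}

\begin{thm}[M.~G.~Krein; see \cite{Berg}]\label{thm:krein}
Hermitian $p\times p$ matrices $S_0,S_1,\ldots$ satisfy $[S_{i+j}]_{i,j=0}^n\ge0$ for all $n$ if and only if there is a measure $M$ on $\R$, with positive semidefinite $p\times p$ values, such that $S_k=\int x^k\dd M(x)$ for all $k$.
\end{thm}

\section{Positive Definite Hankel Completions and Obstructions}

We begin with two operations on patterns. The first extends the bordering argument of \cite[Lemma 3.1 and Theorem 3.5]{CJ}. The second uses the root substitution from \cite[Section 4]{CJ}.

\begin{lem}\label{lem:border}
Let $W$ be a window of $P$, possibly empty, and let $s$ be partial positive definite with pattern $W$. Assign arbitrary values at the odd elements of $P\setminus W$. Then the values at the even elements of $P\setminus W$ can be chosen so that the resulting sequence with pattern $P$ is partial positive definite.
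\end{lem}
\begin{proof}
Let $W=P\cap[a,b]$. Adjoin the elements of $P$ below $a$ in decreasing order, and then those above $b$ in increasing order. Each new element $k$ is the least or the greatest element of the enlarged finite pattern, so it is not mediated in that pattern.

If $k$ is odd, there is therefore no new clique. If $k$ is even, every new clique is $A=B\cup\{k/2\}$ with $B$ an old clique, and $s_k$ occurs in $H_s[A]$ only once, on the diagonal. There are finitely many such $A$. By Proposition \ref{prop:schur}, all the matrices $H_s[A]$ are positive definite when $s_k$ is large. Every clique of $P$ appears after finitely many steps.
\end{proof}

In particular, every positive definite $H_n$ extends to a positive definite sequence.

\begin{lem}\label{lem:dilate}
Let $a\in2\N_0$, $d\in\N$ and $Q\subseteq\N_0$. Assume that $d$ is odd or that $Q\subseteq2\N_0$. Let $s$ have pattern $a+dQ$, and put $t_k=s_{a+dk}$ for $k\in Q$.
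\begin{enumerate}
\item[(i)] The sequences $s$ and $t$ have the same fully specified principal submatrices.
\item[(ii)] If a measure $\nu$ represents a completion of $t$, then there is a measure whose moments $u_j$ satisfy $u_{dk}=t_k$ for $k\in Q$, and whose support has the same cardinality as that of $\nu$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $i$ belongs to a clique of $a+dQ$, then $2i=a+dq$ with $q\in Q$. Under either assumption $q$ is even, so $i\in a/2+d\N_0$. A set $a/2+dB$ is a clique of $a+dQ$ if and only if $B$ is a clique of $Q$, and the two submatrices coincide.

(ii) Take the image of $\nu$ under the homeomorphism $\phi(x)=\operatorname{sgn}(x)|x|^{1/d}$. Its moments are finite, and $\phi(x)^{dk}=x^k$ for $k\in Q$.
\end{proof}

The first four patterns in the next lemma are known; see \cite[Lemma 3.3 and Theorem 4.6]{CJ} and \cite[Theorems 3.1 and 4.1]{Z1}. The graph of the fifth is a $4$-cycle, so its completability depends on the Hankel structure of the data.

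\begin{lem}\label{lem:models}
A partial positive definite Hankel matrix $H_n$ has a positive definite Hankel completion if its pattern is one of the following:
\begin{gather*}
[0,2n],\qquad \{0,2,\ldots,2n\}\qquad(n\ge0),\\
[0,2n]\setminus\{2n-1\},\qquad [0,2n]\setminus\{1\}\qquad(n\ge2),\\
\{0,2,3,4,6\}\qquad(n=3).
\end{gather*}
\end{lem}
\begin{proof}
In the first case nothing is missing. In the second, set the odd terms equal to $0$. Sorting the indices by parity turns $H_n$ into a direct sum of fully specified principal submatrices.

In the third case $[0,n-1]$ and $[0,n-2]\cup\{n\}$ are cliques. Hence the Schur complement of $H_{n-2}$ in $H_n$ is a $2\times2$ matrix with positive diagonal. Choose $s_{2n-1}$ so that its off-diagonal entry vanishes. The fourth case follows by reversal.

In the last case the cliques $\{0,2\}$, $\{1,3\}$ and $\{1,2\}$ give
\begin{equation*}
s_0s_4>s_2^2,\qquad s_2s_6>s_4^2,\qquad s_2s_4>s_3^2 .
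\end{equation*}
Put $\lambda=s_4/s_2$, $s_1=s_3/\lambda$ and $s_5=\lambda s_3$. With $y=c_1+\lambda c_3$ and $z=c_2+c_0/\lambda$, expansion shows that
\begin{equation*}
\sum_{i,j=0}^3c_ic_js_{i+j}
=\Big(s_0-\frac{s_2^2}{s_4}\Big)c_0^2+\Big(s_6-\frac{s_4^2}{s_2}\Big)c_3^2+s_2y^2+2s_3yz+s_4z^2 .
\end{equation*}
This is positive unless $c_0=c_3=y=z=0$, that is, unless all $c_i$ vanish.
\end{proof}

We turn to the configurations that prevent completion.

\begin{defn}
Let $W$ be a finite pattern whose least element $a$ and greatest element $b$ are even. We call $W$ an \emph{obstruction} if there is a partial positive definite sequence $s$ with pattern $W$ for which no choice of the missing terms makes $[s_{i+j}]_{i,j=a/2}^{b/2}$ positive semidefinite.
\end{defn}

\begin{lem}\label{lem:window}
Let $W$ be an obstruction.
\begin{enumerate}
\item[(i)] If $c\in2\N_0$ and $d$ is odd, then $c+dW$ is an obstruction.
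\item[(ii)] If $W$ is a window of $P$, there is a partial positive definite sequence with pattern $P$ such that no $H_n$ with $2n\ge\max W$ has a positive semidefinite Hankel completion.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Transfer the data to $c+dW$ by Lemma \ref{lem:dilate}(i). In a positive semidefinite completion, the rows and columns $c/2+di$ with $a/2\le i\le b/2$ would form such a completion for $W$.

(ii) Extend the data from $W$ to $P$ by Lemma \ref{lem:border}.
\end{proof}

\begin{lem}\label{lem:obs1}
Let $a<k<b$ be elements of $W\subseteq[a,b]$, with $a$ and $b$ even. Suppose that all elements of $W\setminus\{a,k,b\}$ are odd. If $k\ne(a+b)/2$, then $W$ is an obstruction.
\end{lem}
\begin{proof}
Put $s_a=s_b=1$, $s_k=3$, and $s_j=0$ for the other $j\in W$. None of $a,k,b$ is mediated, so every $H_s[A]$ is diagonal with positive diagonal. The polynomial $f=x^a-x^k+x^b$ is nonnegative, because $|x|^k\le\max(x^a,x^b)$. Since $L_s(f)=-1$, Proposition \ref{prop:sos} applies.
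\end{proof}

\begin{lem}\label{lem:obs2}
The patterns $\{0,1,2,4,6\}$, $\{0,1,2,4,5,6\}$ and $\{0,2,4,5,6\}$ are obstructions.
\end{lem}
\begin{proof}
For the first, use \eqref{eq:data}, \eqref{eq:sextic} and Proposition \ref{prop:sos}. For the second, also put $s_5=0$. The only new clique is $\{2,3\}$, and its matrix is $\operatorname{diag}(8,17)$. The third pattern is the reversal of the first.
\end{proof}

The next lemma shows that the last pattern of Lemma \ref{lem:models} has no longer analogue.

\begin{lem}\label{lem:obs3}
For $n\ge4$, the pattern $W=[0,2n]\setminus\{1,2n-1\}$ is an obstruction.
\end{lem}
\begin{proof}
Let $r_i=i$ for $1\le i\le n-2$, and let $r_{n-1}=1/n-(r_1+\cdots+r_{n-2})$. Put
\begin{equation*}
\alpha=\sum_{i=1}^{n-1}\frac1{r_i},\qquad \beta=\sum_{i=1}^{n-1}r_i=\frac1n .
\end{equation*}
Since $n\ge4$, we have $r_{n-1}<-2$ and $1<\alpha<n$. Thus $0<\alpha\beta<1$. Let
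\begin{equation*}
g(x)=\prod_{i=1}^{n-1}(x-r_i)=x^{n-1}-\beta x^{n-2}+\cdots=g(0)(1-\alpha x+\cdots)
\end{equation*}
and
\begin{equation*}
f(x)=g(x)^2(\alpha x^2+2\alpha\beta x+\beta).
\end{equation*}
The quadratic factor has discriminant $4\alpha\beta(\alpha\beta-1)<0$, so $f\ge0$ on $\R$ and $f(0)>0$. The two expansions of $g$ show that the coefficients of $x^{2n-1}$ and $x$ in $f$ vanish. Hence $f$ is supported in $W$.

Put $m_k=\sum_i r_i^k$ for $k\in W$. Then $m$ is partial positive semidefinite and $L_m(f)=0$. We claim that $m$ is partial positive definite. Let $u$ be supported in a clique $A$, with $L_m(u^2)=0$. Then $\deg u\le n$ and $u$ vanishes at every $r_i$, so $u=(c_0+c_1x)g$. The clique $A$ contains neither $\{0,1\}$ nor $\{n-1,n\}$. Hence the coefficients of $u$ satisfy $u_0u_1=u_{n-1}u_n=0$, that is,
\begin{equation*}
c_0(c_1-\alpha c_0)=0,\qquad c_1(c_0-\beta c_1)=0 .
\end{equation*}
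If one of $c_0,c_1$ is zero, these equations force the other to be zero. If neither is zero, they give $\alpha\beta=1$, which is false. So $u=0$, and the claim follows.

Now decrease $m_0$ slightly. There are finitely many cliques, so the new sequence $s$ is still partial positive definite. It satisfies $L_s(f)<0$, and Proposition \ref{prop:sos} applies.
\end{proof}

\begin{thm}\label{thm:structure}
Suppose that no window of $P$ is an obstruction. Then $P^\circ$ is empty, or is a finite or infinite arithmetic progression, or equals $a+dQ$ with $a$ even, $d$ odd, and $Q$ one of
\begin{equation*}
[0,2n]\setminus\{1\},\quad [0,2n]\setminus\{2n-1\}\quad(n\ge2),\qquad \{0,2,3,4,6\},\qquad \N_0\setminus\{1\}.
\end{equation*}
\end{thm}
\begin{proof}
Let $E$ be the set of even elements of $P$. We may assume $|E|\ge2$. Apply Lemma \ref{lem:obs1} to the window spanned by three consecutive elements of $E$. It shows that $E$ is an arithmetic progression, say
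\begin{equation*}
E=\{a+2dj:~j\in\N_0,~j\le n\},\qquad 1\le n\le\infty .
\end{equation*}
The same lemma shows that an odd element of $P$ between two consecutive elements of $E$ is their average.

If $P^\circ=E$, we are done. Otherwise $d$ is odd and $P^\circ=a+dQ$, where $Q\subseteq[0,2n]$ contains all even numbers of $[0,2n]$ and at least one odd number. For $n=\infty$ we read $[0,2n]$ as $\N_0$. By Lemma \ref{lem:window}(i), no window of $Q$ is an even translate of an obstruction.

Let $k\in Q$ be odd. If $k+5\le2n$, then $k+2\in Q$. Indeed, otherwise $Q\cap[k-1,k+5]$ is a translate of one of the first two patterns in Lemma \ref{lem:obs2}. Likewise, if $k\ge5$, then $k-2\in Q$, since otherwise $Q\cap[k-5,k+1]$ is a translate of one of the last two. By induction, $Q$ contains every odd $j$ with $3\le j\le2n-3$.

For $n=\infty$ this leaves $Q=\N_0$ and $Q=\N_0\setminus\{1\}$. For finite $n$, only $1$ and $2n-1$ can be missing from $[0,2n]$. Recall that $Q$ contains an odd number. So if exactly one number is missing, then $n\ge2$. If two are missing, then $n\ge3$, and Lemma \ref{lem:obs3} gives $n=3$.
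\end{proof}

\section{Hamburger Moment Completions}

We first complete the infinite patterns. The case $d\N_0$ is due to Choi and Jafari \cite[Theorem 4.1 and Corollary 4.2]{CJ}, and the perturbation by the Hilbert matrix comes from \cite[Theorem 5.3]{CJ}.

\begin{lem}\label{lem:infinite}
Let $P=d\N_0$ with $d\in\N$, or let $P=d\N_0\setminus\{d\}$ with $d$ odd. Every partial positive semidefinite sequence with pattern $P$ has a positive completion. If the sequence is partial positive definite, the completion is positive definite.
\end{lem}
\begin{proof}
By Lemma \ref{lem:dilate}, the first assertion reduces to the patterns $\N_0$, $2\N_0$ and $\N_0\setminus\{1\}$. For $\N_0$ there is nothing to prove, and for $2\N_0$ we set the odd terms equal to $0$.

Let $s$ have pattern $\N_0\setminus\{1\}$. For $n\ge2$, the numbers $s_k+\frac1{n(k+1)}$ with $k\in[0,2n]\setminus\{1\}$ are partial positive definite. By Lemma \ref{lem:models}, some value $\tau_n$ at position $1$ makes their Hankel matrix positive definite. Since $\tau_n^2\le(s_0+1)(s_2+1)$, a subsequence of $\{\tau_n\}$ converges. Take its limit as $s_1$. Each $H_m$ is then a limit of positive definite matrices.

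For the second assertion, note that $P$ has arbitrarily large cliques. If $s$ is partial positive definite, the ranks of the completed matrices $H_n$ are therefore unbounded. So the representing measure has infinite support.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
A pattern $P\subseteq\N_0$ is positive definite completable if and only if one of the following holds:
\begin{enumerate}
\item[(a)] $P$ has no even element;
\item[(b)] $P^\circ$ is a finite arithmetic progression, possibly with one term;
\item[(c)] $P^\circ=a+dQ$, where $a$ is even, $d$ is odd, and $Q$ is $[0,2n]\setminus\{1\}$ or $[0,2n]\setminus\{2n-1\}$ with $n\ge2$, or $Q=\{0,2,3,4,6\}$;
\item[(d)] $P=d\N_0$ with $d\in\N$;
\item[(e)] $P=d\N_0\setminus\{d\}$ with $d$ odd.
\end{enumerate}
In each of these cases, every partial positive definite sequence with pattern $P$ has a positive definite completion.
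\end{thm}
\begin{proof}
\emph{Sufficiency.} Let $s$ be partial positive definite with pattern $P$. In case (a), apply Lemma \ref{lem:border} to the empty window of $\N_0$. Cases (d) and (e) are Lemma \ref{lem:infinite}.

In cases (b) and (c), write $P^\circ=a+dQ$, where $Q\subseteq[0,2n]$ is a pattern from Lemma \ref{lem:models} and the hypothesis of Lemma \ref{lem:dilate} holds. For a progression with odd step take $Q=[0,2n]$, and for one with even step take $Q=\{0,2,\ldots,2n\}$. The sequence $t_k=s_{a+dk}$ is partial positive definite on $Q$. By Lemmas \ref{lem:models} and \ref{lem:border}, it has a positive definite completion. Lemma \ref{lem:dilate}(ii) and Theorem \ref{thm:hamburger} then give a positive definite sequence $u$ with $u_{dk}=s_{a+dk}$ for $k\in Q$.

Put $s_{a+j}=u_j$ for $0\le j\le2dn$. This agrees with the data on $P^\circ$, and it is partial positive definite on the window $[a,a+2dn]$ of $\N_0$. The other specified positions are odd and lie outside this window. Lemma \ref{lem:border} now gives a positive definite completion.

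\emph{Necessity.} Let $P$ be positive definite completable. By Lemma \ref{lem:window}(ii), no window of $P$ is an obstruction, so Theorem \ref{thm:structure} applies. If $P^\circ$ is finite, we obtain (a), (b) or (c). Otherwise the even elements of $P$ form a progression $a+D\N_0$ with $D$ even. It suffices to show that $a=0$, for then $P=P^\circ$ and (d) or (e) holds.

Suppose $a>0$. Put $s_a=1+1/(a+1)$ and $s_k=1/(k+1)$ for $k\in P\setminus\{a\}$. Since $a$ is even and not mediated, $s$ is partial positive definite. Let $\mu$ represent a completion. As $s_{a+Dm}\to0$ for $m\to\infty$, the measure $\mu$ is concentrated on $\{|x|<1\}$. The polynomials $f_m=x^a(1-x^D)^m$ are supported in $P$. On $\{|x|<1\}$ they are bounded by $1$ and tend to $0$ pointwise, so $\int f_m\dd\mu\to0$. On the other hand,
\begin{equation*}
\int f_m\dd\mu=L_s(f_m)=1+\int_0^1f_m(x)\dd x\ge1 .
\end{equation*}
This contradiction finishes the proof.
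\end{proof}

\begin{remark}
(i) The sparse examples of \cite[Corollaries 3.6 and 3.7]{CJ} fall under (b). For instance, the core of the set of primes is $\{2\}$.

(ii) The parity condition on $d$ in (c) and (e) cannot be dropped. The pattern $\N_0\setminus\{1\}$ is completable in both senses, while its double $\{0,4,6,8,\ldots\}$ is completable in neither. Thus the invariance under dilation stated in \cite[Theorem 4.4 and Corollary 4.5]{CJ} fails for even factors.
\end{remark}

\section{Positive semidefinite completion}

The following lemma is the general form of Example \ref{ex:shift}.

\begin{lem}\label{lem:spike}
Let $k\in P$ be an element that is not mediated. Put $s_k=1$ and $s_j=0$ for $j\in P\setminus\{k\}$. Then $s$ is partial positive semidefinite. If $k>0$ and $P$ has an even element $b\ne k$, then $s$ has no positive completion.
\end{lem}
\begin{proof}
Every $H_s[A]$ is diagonal with nonnegative entries. A measure with $s_b=0$ vanishes outside the origin, so its $k$th moment is $0$.
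\end{proof}

\begin{thm}\label{thm:psd}
A pattern $P$ is positive semidefinite completable if and only if $P$ has no even element, or $|P|=1$, or $P=d\N_0$ with $d\in\N$, or $P=d\N_0\setminus\{d\}$ with $d$ odd.
\end{thm}
\begin{proof}
If $P$ has no even element, every sequence on $P$ is partial positive definite, and Theorem \ref{thm:main} applies. If $P=\{a\}$ with $a$ even, use the mass $s_a$ at the point $1$. The other two cases are Lemma \ref{lem:infinite}.

Conversely, a positive semidefinite completable pattern is one of those in Theorem \ref{thm:main}. We must exclude (b) and (c) when $|P|\ge2$. If $P\ne P^\circ$, apply Lemma \ref{lem:spike} with $k\in P\setminus P^\circ$. If $P=P^\circ$, apply it with $k=\max P$ and $b=\min P$.
\end{proof}

Call a partial positive semidefinite sequence \emph{singular} if at least one of the matrices $H_s[A]$ is singular. The proof of \cite[Theorem 4.1]{CJ} concerns singular data on a full progression. We show that for such data one may delete any set of density zero, provided that Lemma \ref{lem:spike} does not apply to what remains. We need a classical fact about truncated sequences; compare \cite{CF}.

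\begin{lem}\label{lem:helly}
If $[t_{i+j}]_{i,j=0}^N\ge0$ with $N\ge1$, there is a positive measure $\nu$ such that $t_k=\int x^k\dd\nu$ for $0\le k<2N$.
\end{lem}
\begin{proof}
Let $0<\varepsilon<1$. By Lemma \ref{lem:border} and Theorem \ref{thm:hamburger}, the numbers $t_k+\varepsilon/(k+1)$, $0\le k\le2N$, are moments of a measure $\nu_\varepsilon$. The integrals $\int(1+x^{2N})\dd\nu_\varepsilon$ are bounded. Hence the measures converge weakly along some sequence $\varepsilon\to0$, and their moments of order less than $2N$ converge to those of the limit.
\end{proof}

\begin{thm}\label{thm:singular}
Let $d\in\N$, $l_0\in2\N_0$ and $P\subseteq d\N_0+l_0$. Suppose that $\{k\in\N_0: dk+l_0\notin P\}$ has density zero. Then the following are equivalent:
\begin{enumerate}
\item[(i)] every singular sequence with pattern $P$ has a positive completion;
\item[(ii)] every nonzero element of $P$ is mediated.
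\end{enumerate}
When they hold, the completion can be represented by a finitely supported measure.
\end{thm}
\begin{proof}
The pattern $P$ has infinitely many even elements. So the sequence in Lemma \ref{lem:spike} is singular, and (i) implies (ii).

Assume (ii). The least element of $P$ is not mediated, so $0\in P$ and $l_0=0$. By Lemma \ref{lem:dilate} we may assume that $d=1$ or $d=2$; this rescaling preserves (ii). If $d=2$, adjoin to $P$ every odd $k$ with $k-1,k+1\in P$, and give it the value $0$. The new pattern has density one and satisfies (ii). Each of its fully specified principal submatrices splits by parity into a direct sum of old ones. Hence we may assume $d=1$.

\emph{Step 1: a finitely supported measure.} Let $s$ be singular. Choose a clique $A$ and a polynomial $q\ne0$ supported in $A$ with $L_s(q^2)=0$. Put $r=\max(1,\deg q)$. Let $G$ be the set of $j\in\N_0$ such that $j\notin P$ or $A\cup\{j\}$ is not a clique. Then $G$ has density zero, and \eqref{eq:kernel} gives $L_s(x^jq)=0$ for $j\notin G$.

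The function
\begin{equation*}
K\longmapsto |G\cap[0,K-1]|-\frac{K}{20(r+1)}
\end{equation*}
tends to $-\infty$. Let $K$ maximize it over $2\N_0$. Comparing its values at $K$ and $K+2k$ gives
\begin{equation}\label{eq:density}
|G\cap[K,K+2k-1]|\le\frac{k}{10(r+1)}\quad\text{for all }k\in\N .
\end{equation}
In particular, $G$ does not meet $[K,K+10r]$.

Put $R=\{k\in\N_0:K+k\in P\}$ and $t_k=s_{K+k}$ for $k\in R$. Since $K$ is even, $t$ is partial positive semidefinite. By Lemma \ref{lem:helly}, there is a measure $\nu$ such that
\begin{equation}\label{eq:tail}
t_k=\int x^k\dd\nu
\end{equation}
for $k<10r$. Moreover,
\begin{equation*}
\int q^2\dd\nu=L_s(x^Kq^2)=\sum_i q_iL_s(x^{K+i}q)=0 .
\end{equation*}
So $\nu$ is concentrated on the zeros of $q$, of which there are at most $r$.

\emph{Step 2: \eqref{eq:tail} holds for all $k\in R$.} Let $k\in R$ with $k\ge10r$, and assume \eqref{eq:tail} for the smaller elements of $R$. We seek an integer $h$ with $r\le h<k/2$ such that $R$ contains the $2r+2$ numbers
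\begin{equation*}
2h,\qquad 2(k-h),\qquad h+i,\qquad k-h+i\qquad(0\le i<r).
\end{equation*}
Each of these lies in $[0,2k-1]$ and is an injective function of $h$. By \eqref{eq:density}, at most $k/5$ values of $h$ fail. There are at least $k/2-r\ge2k/5$ candidates, so such an $h$ exists. Then $[0,r-1]\cup\{h,k-h\}$ is a clique of $R$.

Let $\rho$ be the remainder of $x^h$ on division by $q$, and put $u=x^h-\rho$. Then $u$ is supported in this clique and vanishes $\nu$-almost everywhere. As $\deg u^2=2h<k$, the induction hypothesis gives $L_t(u^2)=\int u^2\dd\nu=0$. By \eqref{eq:kernel}, $L_t(x^{k-h}u)=0$. Since $x^{k-h}\rho$ is supported in $R\cap[0,k-1]$, we obtain
\begin{equation*}
t_k=L_t(x^{k-h}\rho)=\int x^{k-h}\rho\dd\nu=\int x^k\dd\nu .
\end{equation*}

\emph{Step 3: the initial terms.} Let $\mu$ be the positive measure $x^{-K}\dd\nu$ on $\R\setminus\{0\}$, and put $e_k=s_k-\int x^k\dd\mu$ for $k\in P$. By Step 2, $e_k=0$ for $k>K$.

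We claim that $e$ is partial positive semidefinite. Let $w$ be supported in a clique $B$ of $P$. Since $P$ has density one, $B\cup[j,j+r-1]$ is a clique for some $j>K$. By interpolation there is a polynomial $v$, supported in $[j,j+r-1]$, that equals $-w$ at every atom of $\mu$. All monomials of $2wv+v^2$ have degree greater than $K$. Therefore
\begin{equation*}
0\le L_s\big((w+v)^2\big)=L_e\big((w+v)^2\big)=L_e(w^2),
\end{equation*}
which proves the claim.

Suppose that $e_k\ne0$ for some $k>0$, and take the largest such $k$. By (ii), $k=(b+c)/2$ with even elements $b<c$ of $P$. The clique $\{b/2,c/2\}$ gives $e_k^2\le e_be_c=0$, a contradiction. Hence $\mu$, together with the mass $e_0\ge0$ at the origin, represents a completion of $s$.
\end{proof}

\begin{ex}
Condition (ii) holds whenever $0\in P$ and $2P\subseteq P$. For instance, let $P$ consist of $0$ and the composite numbers. Every singular sequence on $P$ has a positive completion. By Theorem \ref{thm:main}, some partial positive definite sequence on $P$ has none.
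\end{ex}

\section{Hankel matrix and block Hankel completion}

We now fix the size of the matrix and ask only for a completion of $H_n$. The labels (a)--(e) refer to Theorem \ref{thm:main}.

\begin{thm}\label{thm:finite}
Let $n\ge1$ and $P\subseteq[0,2n]$.
\begin{enumerate}
\item[(i)] Every partial positive definite $H_n$ with pattern $P$ has a positive semidefinite Hankel completion if and only if $P$ is of type (a), (b) or (c). The completion can then be chosen positive definite.
\item[(ii)] Every partial positive semidefinite $H_n$ with pattern $P$ has a positive semidefinite Hankel completion if and only if $P$ is of type (a), or $|P|=1$, or $P$ is of type (b) or (c) and contains both $0$ and $2n$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Sufficiency follows from Theorem \ref{thm:main}. Necessity follows from Theorem \ref{thm:structure} and Lemma \ref{lem:window}(ii).

(ii) The first two cases are completable by Theorem \ref{thm:psd}. In the third, add $\varepsilon/(k+1)$ to each specified $s_k$ and complete by (i). The polynomials $1\pm x^k+x^{2n}$ are nonnegative for $0\le k\le2n$. By Proposition \ref{prop:sos}, every entry of the completion has absolute value at most $s_0+s_{2n}+2\varepsilon$. A limit point as $\varepsilon\to0$ is the required completion.

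For necessity, by (i) it is enough to exclude patterns of type (b) or (c) with $|P|\ge2$ that omit $0$ or $2n$. After a reversal we may assume $0\notin P$. If $P\ne P^\circ$, choose $k\in P\setminus P^\circ$; otherwise let $k=\min P$. Then $0<k<2n$, the element $k$ is not mediated, and $P$ has an even element $b\ne k$.

Take the data of Lemma \ref{lem:spike}. A positive semidefinite Hankel completion satisfies $s_{2i}^2\le s_{2i-2}s_{2i+2}$ for $0<i<n$, and $s_j^2\le s_{j-1}s_{j+1}$ for odd $j$. Starting from $s_b=0$, these inequalities give $s_j=0$ for all $0<j<2n$. This contradicts $s_k=1$.
\end{proof}

\begin{ex}
Let $c_m$ be the number of cores of type (b) or (c) with least element $0$ and greatest element $2m$. Then $c_0=1$, $c_1=2$, $c_2=5$ and $c_3=7$. Such a core has $n+1-m$ even translates in $[0,2n]$, and each leaves $n-m$ odd positions free. So $H_n$ has exactly
\begin{equation*}
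2^n+\sum_{m=0}^n(n+1-m)\,2^{n-m}c_m
\end{equation*}
positive definite completable patterns. For $n=2$ this is $29$ out of $32$, in agreement with \cite[Section 6]{CJ}. For the $4\times4$ matrices left open there, it is $91$ out of $128$.
\end{ex}

Finally, let the terms $S_k$ be Hermitian $p\times p$ matrices, each either specified or missing. Positivity and partial positivity are defined through the block matrices $[S_{i+j}]_{i,j\in A}$.

\begin{thm}\label{thm:block}
Fix $p\ge2$ and let $P\subseteq\N_0$.
\begin{enumerate}
\item[(i)] Every partial positive definite sequence of $p\times p$ matrices with pattern $P$ has a positive completion if and only if $P$ is of type (a), (b) or (d).
\item[(ii)] Every partial positive semidefinite sequence of $p\times p$ matrices with pattern $P$ has a positive completion if and only if $P$ is of type (a) or (d), or $|P|=1$.
\end{enumerate}
\end{thm}
\begin{proof}
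Lemma \ref{lem:border} holds for blocks, with large multiples of $I$ at the new even positions. Lemmas \ref{lem:dilate}(i) and \ref{lem:window} hold with the same proofs. By Theorem \ref{thm:krein}, the substitution in Lemma \ref{lem:dilate}(ii) again produces a positive sequence.

\emph{Sufficiency.} Types (a) and (d), and the singletons, are now treated as in the scalar case. For type (b), write $P^\circ=a+dQ$ as in the proof of Theorem \ref{thm:main}. For small $\varepsilon>0$, the sequence
\begin{equation*}
T_k=S_{a+dk}-\frac{\varepsilon}{dk+1}I,\qquad k\in Q,
\end{equation*}
is partial positive definite. Fill the gaps of $Q$ with zeros, extend by Lemma \ref{lem:border}, and apply the substitution. This gives a positive sequence $U$ with $U_{dk}=T_k$ for $k\in Q$. The sequence $U_j+\varepsilon I/(j+1)$ is positive definite, and it takes the place of $u$ in the proof of Theorem \ref{thm:main}.

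\emph{Necessity.} The $(1,1)$ entries of a positive completion of $\{s_kI\}$ form a positive completion of $s$. By Theorems \ref{thm:main} and \ref{thm:psd}, it remains to exclude types (c) and (e). Each such pattern has a window $c+d\{0,1,2,4\}$ or $c+d\{0,2,3,4\}$, with $c$ even and $d$ odd. By Lemma \ref{lem:window} and reversal, it suffices to show that $\{0,1,2,4\}$ is an obstruction for blocks.

Choose real symmetric matrices $X,Y$ with $XY\ne YX$ and $Y>X^2$. For $\varepsilon>0$ put
\begin{equation*}
S_0=I,\qquad S_1=X,\qquad S_2=Y,\qquad S_4=Y^2+\varepsilon I .
\end{equation*}
The maximal cliques are $\{0,1\}$ and $\{0,2\}$, so these data are partial positive definite. Suppose that a Hermitian $S_3$ makes $[S_{i+j}]_{i,j=0}^2$ positive semidefinite. By Proposition \ref{prop:schur},
\begin{equation*}
\begin{bmatrix}Y-X^2&S_3-XY\\ S_3-YX&\varepsilon I\end{bmatrix}\ge0 .
\end{equation*}
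Both off-diagonal blocks then have norm at most $(\varepsilon\|Y-X^2\|)^{1/2}$. Hence
\begin{equation*}
\|XY-YX\|\le2\big(\varepsilon\|Y-X^2\|\big)^{1/2},
\end{equation*}
which is false for small $\varepsilon$.
\end{proof}

\end{document}
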